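# The cost of a conditioning set in two-step empirical likelihood screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional empirical likelihood screening for multi-response linear models centralizes each predictor by sliced inverse regression (SIR). Its recommended two-step version takes the conditioning set from a first screening of the same data. We determine what these two choices cost in normal models. With $d$ conditioning variables, SIR leaves an explicit fraction of the marginal moment, of order $d/n$, in the conditional moment. For the two-step method with $q$ responses, we find the exact signal strength at which a hidden predictor is recruited. Put $\theta=2d\log(p/d)/(nq)$. The squared signal must be larger than under an oracle conditioning set by the factor $1+\theta$ if least squares is used for centralization, and by $(1+\theta)^2$ if the leading SIR directions are used. At the customary size $d=[n/\log n]$, the tolerable order of $\log p$ for a signal $n^{-\kappa}$ falls from $n^{1-2\kappa}$ to its square root and its cube root, respectively, up to logarithms. Additional responses reduce this cost.

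## 1 Introduction

Sure independence screening (Fan and Lv, 2008) reduces an ultrahigh dimensional regression by ranking the predictors one at a time. Chang, Tang and Wu (2013) proposed the marginal empirical likelihood ratio as the ranking index. A marginal ranking misses *hidden* predictors, which are active but uncorrelated with the response. Conditional screening was designed to recover them (Barut, Fan and Verhasselt, 2016; Hu and Lin, 2017).

Lu, Hu and Lin (2022), LHL below, developed both ideas for multiple responses, under the names MELSIS and CMELSIS. CMELSIS removes from each predictor its regression on a few SIR variates of the conditioning variables. When no conditioning set is known, LHL recommend taking the predictors ranked highest by MELSIS, and their Remark 3.1 takes $[n/\log n]$ of them. Their theory, however, concerns a given set and uses a root-$n$ rate for the fitted regression. This raises a question. How strong must a hidden predictor be for the recommended procedure to find it, and does the SIR step affect the answer?

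Several earlier results bear on this question. Fan, Guo and Hao (2012) showed that spuriously selected variables absorb part of the response, and Fan, Shao and Zhou (2018) studied the law of the largest spurious correlation. Zhang, Jiang and Lan (2018) gave sufficient conditions for iterated least squares screening with a total model size below $n^{1/3}$. Lin, Zhao and Liu (2018) showed that SIR with $d$ variables is consistent if and only if $d/n\to0$. Cattaneo, Jansson and Ma (2019) found a bias of order $d/n$ in estimators with a least squares first step. None of these works gives a recruitment threshold or treats centralization by SIR.

We make two contributions. First, we show that the SIR-centralized moment is an explicit mixture of the conditional and marginal moments, and we identify the set that CMELSIS selects. This set can contain every inactive candidate even though SIR is consistent. Second, we find the threshold of the two-step method with its exact constant, proving success above it and failure below it. To our knowledge this threshold is new even for one response and least squares.

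Section 2 describes the centralization, and Section 3 the two-step method. Section 4 states the results and Section 5 gives examples. The proofs are in the Appendix.

## 2 Centralization by sliced inverse regression

### 2.1 Motivation

Consider $\mathbf y=\mathbf B\mathbf X+\boldsymbol\varepsilon$ with $\mathbf y\in\mathbb R^q$ and $\mathbf X\in\mathbb R^p$. Throughout, $(\mathbf X,\mathbf y)$ is nondegenerate normal with mean zero, and $\mathrm{var}(X_j)=1$. Empirical likelihood is invariant under invertible linear maps of $\mathbf y$, so we take $\mathrm{cov}(\mathbf y)=I_q$.

For a conditioning set $\mathcal C$ of size $d$ and $j\notin\mathcal C$, let $\widetilde X_j=X_j-\mathbb E(X_j\mid\mathbf X_{\mathcal C})$, and define
$$\mu_j=\mathbb EX_j\mathbf y,\qquad g_j=\mathbb E\widetilde X_j\mathbf y,\qquad \sigma_j^2=\mathrm{var}(\widetilde X_j)=1-R_j^2,\qquad \rho_j=\|g_j\|/\sigma_j .$$
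LHL condition on a sufficient reduction of $\mathbf X_{\mathcal C}$, which gives the same $\widetilde X_j$. SIR and least squares therefore agree in the population, and any difference between them comes from estimation.

### 2.2 The ranking index

Given $n$ independent observations, let $x_j\in\mathbb R^n$ be the sample of $X_j$, and let $J=I-\mathbf 1\mathbf 1^\top/n$. Let $Y$ be the centered $n\times q$ response matrix, with rows $Y_i$, and put $U=Y(Y^\top Y)^{-1/2}$. Let $P$ be the projection onto the span of $\{Jx_k:k\in\mathcal C\}$. For $v\in\mathbb R^n$, the empirical likelihood ratio is
$$l(v)=2\sup_{\alpha}\sum_{i=1}^n\log(1+v_i\alpha^\top Y_i),$$
where $\alpha$ must make every argument positive. MELSIS ranks by $l(Jx_j)$. CMELSIS ranks by $l(\tilde x_j)$, where $\tilde x_j$ is a centralized version of $x_j$.

SIR (Li, 1991) divides the range of $X_j$ into $H\ge2$ intervals, which we take to be fixed. Put
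$$\omega=\mathrm{var}\{\mathbb E(X_j\mid\text{slice})\}\in(0,1).$$
Nine equiprobable slices give $\omega\approx0.953$. Let $\phi=(\phi_1,\dots,\phi_{H-1})^\top$ be an orthonormal basis of the mean-zero step functions on the slices, with $\phi_1=\mathbb E(X_j\mid\text{slice})/\sqrt\omega$. Then $\mathbb EX_j\phi(X_j)=\sqrt\omega\,e_1$. Let $\Phi$ have rows $\phi(x_{ij})^\top$.

We use the known description of SIR as a canonical correlation analysis (Chen and Li, 1998). The SIR variates are the leading eigenvectors of $P\Phi(\Phi^\top J\Phi)^{-1}\Phi^\top P$. They equal $P\Phi a$, where $a$ runs through the eigenvectors of $\Phi^\top P\Phi$ relative to $\Phi^\top J\Phi$. Let $\mathcal V$ be the span of the $b$ leading vectors $a$. Regressing $Jx_j$ on the corresponding variates gives
$$\tilde x_j=Jx_j-P\Phi\hat a,\qquad \hat a\in\arg\min_{a\in\mathcal V}\|P(x_j-\Phi a)\|. \tag{1}$$

We compare three rules.

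- **Least squares:** $\tilde x_j=(J-P)x_j$.
- **Full SIR:** equation (1) with $b=H-1$.
- **Truncated SIR:** equation (1) with $1\le b\le H-2$, where $b$ may depend on the eigenvalues.

LHL use nine slices and keep enough directions to exceed 80% of the eigenvalue sum. Seven of the eight directions always suffice, so their rule is a truncated one.

## 3 Extension to the two-step method

The two-step method takes as $\mathcal C$ the $d$ predictors with the largest $l(Jx_j)$. It then *recruits* the $d$ remaining predictors with the largest $l(\tilde x_j)$. Ties are broken at random. Define
$$L=\log(p/d),\qquad \theta=\frac{2dL}{nq},\qquad m=\frac1{1+\theta}.$$

These quantities have a simple meaning. In a sparse model, most of $\mathcal C$ consists of inactive predictors whose squared sample correlation with the responses is about $2L/n$. Their chance correlations are spread over $q$ directions, and together they leave only a fraction $m$ of each response unexplained.

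The index of a hidden predictor is then multiplied by $m^2$. Under least squares, the indices of its inactive competitors are multiplied by $m$. Under truncated SIR, some competitors lose the direction $\phi_1$ and keep their marginal index. The next section makes these statements precise.

## 4 Theoretical properties

### 4.1 Theoretical properties of CMELSIS

We use the following conditions.

**(C1)** The set $\mathcal C$ is nonrandom, $d\le(1-c_0)n$ and $c_0\le R_j^2\le1-c_0$, for a constant $c_0>0$.

**(C2)** $p\ge n$, $q\le\log p$, $(\log p)^4=o(n)$ and $d=o(n)$.

Put $\lambda_j=0$ for least squares. For either SIR rule, put
$$\lambda_j=\frac{(1-\omega)d}{d+\omega(n-d)R_j^2}.$$
In all cases, define
$$g_j^*=\lambda_j\mu_j+(1-\lambda_j)(1-d/n)g_j .$$

**Theorem 4.1.** *Under (C1), there are constants $c,C>0$, depending only on $c_0$ and the slices, such that for $q\le t\le cn$,*
$$\mathbb P\left\{\|n^{-1}Y^\top\tilde x_j-g_j^*\|>C\sqrt{t/n}\right\}\le Ce^{-t}.$$

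Thus SIR leaves the fraction $\lambda_j$ of the marginal moment in place, however many directions are kept. For fixed $q$, $g_j=0$ and $\|\mu_j\|\ge c_0$, the sample moment is $O_p(n^{-1/2})$ if and only if $d=O(\sqrt n)$. The next theorem shows that selection is governed by $g_j^*$.

**Theorem 4.2.** *Assume (C2). Let $\mathcal J$ be a set of predictors satisfying (C1), with $\max_{j\in\mathcal J}\|g_j\|\to0$. Let $\log p\ll\gamma_n\ll n/(\log p)^2$ and fix $\epsilon>0$. With probability tending to one, for all $j\in\mathcal J$,*
$$n\|g_j^*\|^2/\sigma_j^2\ge(1+\epsilon)\gamma_n\ \Longrightarrow\ l(\tilde x_j)\ge\gamma_n\ \Longrightarrow\ n\|g_j^*\|^2/\sigma_j^2\ge(1-\epsilon)\gamma_n .$$

### 4.2 Theoretical properties of the two-step method

We need two further conditions.

**(C3)** The active set $\mathcal A=\mathcal A_1\cup\mathcal A_0$ and $\mathrm{cov}(\mathbf X_{\mathcal A})$ are fixed, and $\|\mathbf B\|^2\log p\to0$. The inactive predictors are independent of each other and of $(\mathbf X_{\mathcal A},\mathbf y)$. Each $j\in\mathcal A_1$ satisfies $\liminf n\|\mu_j\|^2/(2L)>1$. Each $h\in\mathcal A_0$ has $\mu_h=0$ and is correlated with some member of $\mathcal A_1$.

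**(C4)** $q=o(L)$ and $L=o(d)$.

Here $\mathcal A_1$ contains the visible predictors and $\mathcal A_0$ the hidden ones. For $h\in\mathcal A_0$, we compute $\rho_h$ given $\mathbf X_{\mathcal A_1}$. Conditioning on inactive predictors as well does not change this population quantity.

**Lemma 4.1.** *Under (C2)–(C4), with probability tending to one, the first step selects $\mathcal A_1$ and $d-|\mathcal A_1|$ inactive predictors. Moreover, in operator norm,*
$$U^\top(I-P)U=m\{I_q+o_p(1)\}.$$

The main result follows. Put $\lambda_*=0$ for least squares, $\lambda_*=1-\omega$ for full SIR, and $\lambda_*=1$ for truncated SIR.

**Theorem 4.3.** *Assume (C2)–(C4), let $h\in\mathcal A_0$, and define*
$$\rho_*^2=\frac{2L}{n}\,(1+\theta)(1+\lambda_*\theta).$$
*The probability that the two-step method recruits $h$ tends to one if $\liminf\rho_h/\rho_*>1$, and to zero if $\limsup\rho_h/\rho_*<1$.*

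*If $\mathcal C$ instead consists of $\mathcal A_1$ and $d-|\mathcal A_1|$ inactive predictors chosen independently of the data, the same conclusion holds with $\rho_*^2=2L/n$ for all three rules.*

We call the second choice the oracle set. It has the same size as the selected set, so the entire factor $(1+\theta)(1+\lambda_*\theta)$ is caused by selection. The theorem allows $\theta\to\infty$.

## 5 Examples

These examples are consequences of the theorems. They are asymptotic, and no simulations are reported.

**Example 5.1.** Take the model of Section 3.1 in LHL. All predictors have correlation $0.9$, and the two regression functions are $2X_1-2X_2$ and $4X_1+6X_2-9X_3$. Let $\mathcal C\supseteq\{1,2,3\}$, let $d=o(n)$, and let $p\ge n$ grow polynomially. Every $j\notin\mathcal C$ has $g_j=0$, the same nonzero $\mu_j$, and $0.81\le R_j^2\le0.9$.

Use a threshold $\gamma_n\asymp n^{2\tau}$ with $0<\tau<1/2$, as LHL do. By Theorem 4.2, with probability tending to one, SIR selects none of these inactive predictors if $d\ll n^{1/2+\tau}$, and all of them if $d\gg n^{1/2+\tau}$. Least squares selects none in either case. The model size bound in Theorem 4.4 of LHL therefore does not extend to $d=[n/\log n]$. Since $1-\omega$ is small, this effect needs a large sample to appear.

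**Example 5.2.** Let $d=[n/\log n]$ and $p=n^a$ with $a>1$, and fix $q$. Then $\theta\to2(a-1)/q$. For $p=n^2$, the limiting factors by which $\rho_*^2$ exceeds its oracle value are:

| $q$ | Least squares | Full SIR, nine equiprobable slices | Truncated SIR |
|---|---|---|---|
| 1 | 3 | 3.28 | 9 |
| 2 | 2 | 2.09 | 4 |
| 4 | 1.5 | 1.54 | 2.25 |

**Example 5.3.** Take one visible and one hidden predictor with correlation $1/\sqrt2$, so that $\rho_2=\|\mu_1\|$. Let this value be $n^{-\kappa}$ with $3/8\le\kappa<1/2$. Fix $q$, and let $d=[n/\log n]$ and $\log p=n^\xi$ with $0<\xi<1-2\kappa$. The oracle set succeeds throughout this range. The two-step method passes from success to failure at $\xi=(1-2\kappa)/2$ under least squares, and at $\xi=(1-2\kappa)/3$ under either SIR rule.

**Example 5.4.** Since $d=o(n)$, one can append independent standard normal responses until $dL/n\ll q\ll L$. This preserves (C2)–(C4) and $\rho_h$, and makes $\theta\to0$. All three rules then attain the oracle threshold, including its constant.

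## Appendix: Proofs

We write $\ell=\log p$, and $\|\cdot\|$ for the Euclidean or operator norm. The constants $c,C$ may change from line to line.

For $x\sim N(0,I_n)$, let $\Phi$ be as in Section 2.2 and put $\Psi=\Phi-\sqrt\omega\,xe_1^\top$. The rows of $(x,\Psi)$ are independent, centered and sub-Gaussian. Their covariance is $\mathrm{diag}(1,D)$, where $D=I-\omega e_1e_1^\top$ is positive definite.

We use three standard consequences of concentration inequalities (Boucheron, Lugosi and Massart, 2013; Vershynin, 2018). In them, $v$ and $v'$ are columns of $(x,\Phi,\Psi)$.

**(F1)** Let $A$ be a fixed projection of rank $k$, let $G$ be a fixed $n\times k'$ matrix, and let $t\ge1$. With probability at least $1-Ce^{-t}$,
$$|v^\top Av'-k\,\mathbb Ev_1v_1'|\le C(\sqrt{kt}+t),\qquad \|G^\top v\|\le C\|G\|\sqrt{k'+t}.$$
This follows from the Hanson–Wright inequality and polarization.

**(F2)** Assume (C2). Call $f\in\mathbb R^n$ *flat* if $\|f\|_6\le Cn^{1/6}$ and $\|f\|_\infty\le C\sqrt\ell$. For any fixed $A$ with $\|A\|\le1$, the vector $Av$ is flat with probability at least $1-p^{-10}$.

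Indeed, its coordinates are sub-Gaussian, which bounds their maximum and gives $\mathbb E\|Av\|_6\le Cn^{1/6}$. The map $v\mapsto\|Av\|_6$ is convex and 1-Lipschitz, so Gaussian concentration applies to $x$ and Talagrand's inequality to $\Phi$. Finally, $\sqrt\ell=o(n^{1/6})$. For the same reason, any vector of length $O(\sqrt\ell)$ is flat.

By a net argument, with probability tending to one, $Y^\top Y/n=I+o(1)$ and $\sqrt nUu$ is flat for every unit $u\in\mathbb R^q$. Under (C2) we work on this event. In particular, the rows of $U$ satisfy $\|U_i\|\le C\sqrt{\ell/n}$.

**(F3)** Assume (C2), and let $\zeta\sim N(0,I_n)$ be independent of $Y$. With probability at least $1-p^{-3}$,
$$\Big\|\sum_i\zeta_i^2U_iU_i^\top-I\Big\|\le C\sqrt{\ell/n}.$$
This is Bernstein's inequality on a net of size $9^q$. The weights $(Uu)_i^2$ have Euclidean norm $O(n^{-1/2})$ and maximum $O(\ell/n)$.

The first lemma is a quantitative form of the usual expansion of empirical likelihood (Owen, 2001).

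**Lemma A1.** *Let $u_1,\dots,u_n\in\mathbb R^q$ satisfy $n^{-1}\sum u_iu_i^\top=I$. Put*
$$T=n\|\bar u\|^2,\qquad M=\max_i\|u_i\|,\qquad K_3=\sup_{\|a\|=1}n^{-1}\sum_i|a^\top u_i|^3\le M .$$
*Let $l=\sup_\alpha F(\alpha)$, where $F(\alpha)=2\sum\log(1+\alpha^\top u_i)$.*

*(a) If $M^2T\le n/400$, then $|l-T|\le54K_3T^{3/2}/\sqrt n$.*

*(b) If $0<\tau\le T$ and $\eta=M\tau/\sqrt{nT}\le1/2$, then $l\ge(1-2\eta)\tau$.*

*Proof.* For $M\|\alpha\|\le1/2$, Taylor's formula gives
$$\big|F(\alpha)-2n\alpha^\top\bar u+n\|\alpha\|^2\big|\le2nK_3\|\alpha\|^3.$$
In (a) we may assume $T>0$. On the sphere $\|\alpha\|=3\|\bar u\|$ we have $F\le-3T+2.7T<F(0)$. By concavity, the supremum is attained inside this sphere. There the quadratic part has maximum $T$, and the remainder has the stated bound. For (b), take $\alpha=(\tau/T)\bar u$, which gives $F(\alpha)\ge2\tau-(1+2\eta)\tau^2/T$. ∎

**Lemma A2.** *Assume (C2). Let $\tilde x=\sigma\zeta+f+f'$ with $c\le\sigma\le1$. Suppose that $\zeta$ is flat and satisfies the bound in (F3), that $f$ is flat with $\|f\|^2=o(n)$, and that $\ell\|f'\|^2=o(n)$. Put*
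$$T=\|U^\top\tilde x\|^2/\sigma^2,\qquad M=\ell+\sqrt\ell\,\|f'\|.$$

*(a) If $M^2T=o(n)$, then $l(\tilde x)=(1+o(1))T$.*

*(b) If $0<\tau\le T$ and $M\tau=o(\sqrt{nT})$, then $l(\tilde x)\ge(1-o(1))\tau$.*

*Proof.* For unit $u$, Hölder's inequality gives
$$\sum_if_i^2(Uu)_i^2\le\|f\|\,\|f\|_6\,\|Uu\|_6^2=o(1).$$
The same sum for $f'$ is at most $C\ell\|f'\|^2/n=o(1)$. Hence the vectors $u_i=\sqrt n\,\tilde x_iU_i/\sigma$ have second moment matrix $I+o(1)$, and their lengths are at most $CM$. Whiten them and apply Lemma A1. ∎

The next lemma describes the SIR residual.

**Lemma A3.** *Let $x\sim N(0,I_n)$. Fix a vector $\xi$ with $\|\xi\|\le C\sqrt n$ and a projection $P_0\preceq J$ of rank $d-1$, where $d\le(1-c_0)n$. Let $w=Rx+\xi$ with $c_0\le R\le1$, and let $P$ project onto $\mathrm{range}(P_0)+\mathrm{span}(Jw)$. For $1\le t\le cn$, with probability at least $1-Ce^{-t}$, we have $r:=x^\top Px\asymp n$. On the same event, for every $b\ge1$, the residual (1) satisfies*
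$$\tilde x=\lambda_0Jx+(1-\lambda_0)(J-P)x+P_0\Psi a+f,\qquad \lambda_0=\frac{(1-\omega)d}{(1-\omega)d+\omega r}, \tag{2}$$
*for some $a$ and $f$ with $\|a\|\le C$ and $\|f\|\le C\sqrt t$.*

*Proof.* Put $Q=J-P_0$. Then $P=P_0+P_1$, where $P_1$ projects onto $Qw$. By (F1), $x^\top Qx=n-d+O(\sqrt{nt})$, while $x^\top Q\Psi$, $\xi^\top Qx$ and $\xi^\top Q\Psi$ are $O(\sqrt{nt})$. Thus $x^\top Qw\ge cn$. Since $\|x\|+\|w\|\le C\sqrt n$, we obtain
$$\|Qw\|\ge c\sqrt n,\qquad x^\top P_1x\ge cn,\qquad \|P_1\Psi\|\le C\sqrt t .$$
Applying (F1) to $P_0$ now gives
$$d+cn\le r\le Cn,\qquad x^\top P\Psi=O(\sqrt{nt}),\qquad \Psi^\top P\Psi=dD+O(\sqrt{dt}+t). \tag{3}$$
Consequently
$$\Phi^\top P\Phi=dI+\omega(r-d)e_1e_1^\top+O(\sqrt{nt}),$$
and (F1) gives $\Phi^\top J\Phi=nI+O(\sqrt{nt})$. The leading eigenvalue has a gap of order $n$. So $\mathcal V$ contains a vector $a^*=e_1+O(\sqrt{t/n})$ with first coordinate one.

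For any $a$, write $x-\Phi a=\lambda x-\Psi a$ with $\lambda=1-\sqrt\omega a_1$. Then
$$\tilde x=(J-P)x+P(\hat\lambda x-\Psi\hat a). \tag{4}$$

Let $C_0$ be a large constant, and suppose first that $d\le C_0t$. By minimality, the last term in (4) has norm at most $\|P\Psi a^*\|/\sqrt\omega\le C\sqrt t$. Also $\lambda_0\|Px\|\le Cd/\sqrt n\le C\sqrt t$. So (2) holds with $a=0$.

Now let $d>C_0t$. For $z=(\lambda,a)$, consider the quadratic forms
$$\widehat F(z)=\|P(\lambda x-\Psi a)\|^2,\qquad F(z)=r\lambda^2+d\,a^\top Da,$$
and write $|z|=F(z)^{1/2}$. By (3), $|\widehat F-F|\le\epsilon F$ with $\epsilon=C\sqrt{t/d}\le1/2$.

On the hyperplane $\lambda+\sqrt\omega a_1=1$, the form $F$ is minimized at $z_0=(\lambda_0,(1-\lambda_0)e_1/\sqrt\omega)$, and $|z_0|\le C\sqrt d$. Let $\mathcal Z$ be the part of this hyperplane with $a\in\mathcal V$. Replacing $e_1$ by $a^*$ in $z_0$ gives a point of $\mathcal Z$ within distance $C\sqrt t$ of $z_0$. By Pythagoras, the minimizer $z_1$ of $F$ on $\mathcal Z$ satisfies $|z_1-z_0|\le C\sqrt t$.

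The point $\hat z=(\hat\lambda,\hat a)$ minimizes $\widehat F$ on $\mathcal Z$, so $|\hat z|\le C\sqrt d$. In terms of the associated bilinear forms, the two first-order conditions give
$$|\hat z-z_1|^2=(F-\widehat F)(\hat z,\hat z-z_1)\le\epsilon|\hat z|\,|\hat z-z_1| .$$
Hence $|\hat z-z_0|\le C\sqrt t$. This gives $|\hat\lambda-\lambda_0|\le C\sqrt{t/n}$ and $\|\hat a\|\le C$. Equation (4) yields (2) with $a=-\hat a$ and $f=(\hat\lambda-\lambda_0)Px-P_1\Psi\hat a$. ∎

**Proof of Theorem 4.1.** Drop the subscript $j$. Choose a basis for the linear functions of $\mathbf X_{\mathcal C}$ consisting of $W=\mathbb E(X\mid\mathbf X_{\mathcal C})/R$ and $d-1$ variables uncorrelated with $W$. Let $P_0$ project onto the centered samples of the latter, and let $w$ be the sample of $W$. Write
$$w=Rx+\xi,\qquad Y=J(x\mu^\top+Y'),$$
where $Y'$ is the sample of $\mathbf y-\mu X$. By normality, $(\xi,P_0,Y')$ is independent of $x$. Outside an event of probability $Ce^{-t}$, the norms of $\xi$, $Y'$ and $Y$ are $O(\sqrt n)$. So Lemma A3 applies conditionally.

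By (F1),
$$Y^\top P_0\Psi=\mu x^\top P_0\Psi+Y'^\top P_0\Psi=O(\sqrt{nt}),\qquad Y^\top x=n\mu+O(\sqrt{nt}).$$

Let $\tilde z$ be the sample of $\widetilde X$, so that $(J-P)x=(J-P)\tilde z$. The pair $(\mathbf X_{\mathcal C},\ \mathbf y-g\widetilde X/\sigma^2)$ is independent of $\widetilde X$. Hence (F1) also gives
$$Y^\top(J-P)x=(n-d)g+O(\sqrt{nt}),\qquad r=n-(n-d)\sigma^2+O(\sqrt{nt}).$$
The first relation proves the theorem for least squares. The second gives $\lambda_0=\lambda_j+O(\sqrt{t/n})$. Multiplying (2) by $Y^\top/n$ completes the proof. ∎

**Proof of Theorem 4.2.** Use the preceding proof with $t=2\ell$, and take a union bound over $j$. Decompose $\widetilde X_j$ into $g_j^\top\mathbf y$ and a normal variable independent of $\mathbf y$, whose variance is $\sigma_j^2-\|g_j\|^2$. Let $\zeta$ be the standardized sample of the latter.

The vectors $(I-J+P)\tilde z$ and $P_0\Psi a$ are flat by (F2), and have squared length $O(d+\ell)$ by (F1). Also $\lambda_0\to0$ and $\|g_j\|\to0$ uniformly. Thus, under each rule, $\tilde x_j-\sigma_j\zeta$ is flat and has length $o(\sqrt n)$. Lemma A2 applies with $f'=0$, and Theorem 4.1 gives
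$$\sqrt T=(1+o(1))\sqrt n\,\|g_j^*\|/\sigma_j+O(\sqrt\ell).$$
Since $\ell\ll\gamma_n\ll n/\ell^2$, part (b) with $\tau=(1+\epsilon/2)\gamma_n$ proves the first implication. Part (a) proves the contrapositive of the second. ∎

**Proof of Lemma 4.1.** We also prove that, with probability tending to one, there is an $n\times q$ matrix $U'$ such that
$$\|PU-U'\|=o(1),\qquad \max_i\|U_i'\|\le C\sqrt{\ell/n},\qquad \max_iP_{ii}\le C(d+\ell)/n. \tag{5}$$

*Step 1: the selected set.* For inactive $j$, put $z_j=U^\top x_j$. Given $Y$, these are independent $N(0,I_q)$ vectors, and $\max_j\|z_j\|^2=O_p(\ell)$. By (F2) and (F3), the vectors $\sqrt n(Jx_j)_iU_i$ have second moment matrix $I+O(\sqrt{\ell/n})$ and lengths $O(\ell)$. Cauchy–Schwarz and flatness give $K_3\le C$. Lemma A1(a) therefore yields
$$\max_{j\notin\mathcal A}\big|l(Jx_j)-\|z_j\|^2\big|=O_p(\ell^{3/2}/\sqrt n)=o_p(1). \tag{6}$$

For $u\gg q$, the logarithmic derivative of the $\chi_q^2$ density is $-1/2+o(1)$, and $\log\mathbb P(\chi_q^2>u)\sim-u/2$. Define $\tau$ by $\mathbb P(\chi_q^2>\tau)=d/p$, so that $\tau\sim2L$. For fixed $\epsilon\in(0,1)$, let
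$$\mathcal C^\pm=\{j\notin\mathcal A:\|z_j\|^2\ge\tau\mp\epsilon\}.$$
Then $|\mathcal C^\pm|=(e^{\pm\epsilon/2}+o_p(1))d$. Apply this also with $\epsilon/2$, and use (6). With probability tending to one, the $d-|\mathcal A_1|$ highest ranked inactive predictors include $\mathcal C^-$ and lie in $\mathcal C^+$.

A hidden predictor is independent of $Y$, so its index is $O_p(q)=o_p(L)$. For $j\in\mathcal A_1$, regress $X_j$ on $\mathbf y$. Since $\mu_j\to0$, Lemma A2 applies with $\sigma=1$, $f'=0$ and
$$\sqrt T=(1+o_p(1))\sqrt n\|\mu_j\|+O_p(\sqrt q).$$
By (C3) and part (b), its index exceeds $(2+c)L$ with probability tending to one. This proves the first assertion.

From now on, define $P$ from $\mathcal A_1$ and the $d-|\mathcal A_1|$ highest ranked inactive predictors. Define $P^\pm$ from $\mathcal A_1\cup\mathcal C^\pm$. With probability tending to one, $P^-\preceq P\preceq P^+$.

*Step 2: the projections.* Transform $\mathbf X_{\mathcal A_1}$ linearly so that its conditional covariance given $\mathbf y$ is the identity. Write the centered columns defining $P^\pm$ as $U\Gamma+W$, where the columns of $W$ lie in $\mathcal E=\mathrm{span}(\mathbf 1,Y)^\perp$. Given $Y$ and $\Gamma$, these columns are independent standard normal vectors in $\mathcal E$. Hence $W^\top W=n\{I+o_p(1)\}$. The Woodbury identity gives
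$$U^\top(I-P^\pm)U=\{I+\Gamma(W^\top W)^{-1}\Gamma^\top\}^{-1}.$$

The visible predictors contribute $o_p(n)$ to $\Gamma\Gamma^\top$. For $j\in\mathcal C^\pm$, the directions $z_j/\|z_j\|$ are independent and uniform, and
$$\sum_{j\in\mathcal C^\pm}\big|\|z_j\|^2-\tau\big|=O_p(d).$$
Since $q=o(d)$ and $q=o(L)$, it follows that
$$\sum_{j\in\mathcal C^\pm}z_jz_j^\top=e^{\pm\epsilon/2}\,\frac{2dL}{q}\{I+o_p(1)\}.$$
Therefore $U^\top(I-P^\pm)U=(1+e^{\pm\epsilon/2}\theta)^{-1}\{I+o_p(1)\}$. Letting $\epsilon\to0$ sufficiently slowly proves the lemma.

For (5), take $U'=P^-U$. Then
$$\|PU-U'\|^2\le\|U^\top(P^+-P^-)U\|=o_p(1).$$
The projection onto a uniformly distributed subspace of $\mathcal E$ of dimension at most $k$ has all its diagonal entries below $C(k+\ell)/n$, with probability tending to one. By rotation invariance, this applies to the range of $(I-UU^\top)U'$, with $k=q$. It also applies to the range of the matrix $W$ belonging to $P^+$, with $k=2d$. Together with the row bound for $U$, this proves (5). ∎

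The last lemma gives the tail of an inactive index in the second step. Put $\nu=m(1+\lambda_*\theta)$. For the three rules, $\nu$ equals $m$, $1-(1-m)\omega$ and $1$, respectively.

**Lemma A4.** *Assume (C2) and (C4). Fix $(Y,P)$ satisfying the bounds following (F2), the bounds (5), and $U^\top(I-P)U=m\{I+o(1)\}$. If $x\sim N(0,I_n)$, then for each fixed $s\in(0,2)$,*
$$\mathbb P\{l(\tilde x)\ge2s\nu L\}=e^{-(s+o(1))L}.$$

*Proof. Step 1: reduction.* Apply (F1) with $t=3L$, together with (F2) and (F3). The statements in this step hold outside an event of probability $Ce^{-3L}$.

We have $\Phi^\top J\Phi=n\{I+o(1)\}$. Since $L=o(d)$, we also have, uniformly in $a$,
$$\|P(x-\Phi a)\|^2=(1+o(1))\,d\,\{1-\omega+\|a-\sqrt\omega e_1\|^2\}.$$
Hence $\hat a=\sqrt\omega\,\Pi e_1+o(1)$, where $\Pi$ is the orthogonal projection onto $\mathcal V$.

Under each rule, $\tilde x-x$ is therefore flat with squared length $O(d+\ell)$, and $\|U^\top\tilde x\|^2=O(L)$. Lemma A2(a) gives
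$$l(\tilde x)=(1+o(1))\|U^\top\tilde x\|^2.$$
For least squares, $U^\top\tilde x$ is normal with covariance $m\{I+o(1)\}$, and the chi-square tail proves the claim.

For SIR, (F1) gives $\|U'^\top\Phi\|=O(\sqrt L)$ and $\|(PU-U')^\top\Phi\|=o(\sqrt L)$. Thus
$$U^\top\tilde x=U^\top x-U'^\top\Phi a+o(\sqrt L),\qquad a=\sqrt\omega\,\Pi e_1 . \tag{7}$$
Every such $a$ lies in the compact set $\mathcal K=\{a:\|a\|^2=\sqrt\omega a_1\}$.

*Step 2: a fixed coefficient.* Fix $a\in\mathcal K$ and a unit vector $u\in\mathbb R^q$, and let $S=u^\top(U^\top x-U'^\top\Phi a)$. Both $U^\top U'$ and $U'^\top U'$ equal $(1-m)I+o(1)$, so
$$\mathrm{var}(S)=1-(1-m)\|a\|^2+o(1)\ge1-\omega+o(1).$$
By (5), $S$ is a sum of independent centered terms with sub-Gaussian norms $O(\sqrt{\ell/n})$. The squares of these norms have a bounded sum. For $|\beta|=O(\sqrt L)$, we therefore have
$$\log\mathbb Ee^{\beta S}=\beta^2\mathrm{var}(S)/2+o(L).$$
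The Gärtner–Ellis theorem (Dembo and Zeitouni, 1998) gives
$$\mathbb P\{S\ge\sqrt{2sL\,\mathrm{var}(S)}\}=e^{-(s+o(1))L},$$
uniformly in $a$ and $u$.

An $\epsilon$-net of pairs $(a,u)$ has $e^{o(L)}$ elements, and approximates $S$ within $O(\epsilon\sqrt L)$ on the event of Step 1. A union bound followed by $\epsilon\to0$ proves the upper bound for both SIR rules. Here we use $a=\sqrt\omega e_1$ for full SIR, and $\mathrm{var}(S)\le1+o(1)$ for truncated SIR. A single $u$ gives the lower bound for full SIR.

*Step 3: the lower bound for truncated SIR.* We show that the direction $e_1$ can be discarded at an additional probability cost of only $e^{-o(L)}$.

Put $K=P-dJ/(n-1)$. Then
$$\mathrm{tr}K=0,\qquad \|K\|\le1,\qquad \|K\|_F^2\sim d,\qquad \sum_iK_{ii}^2=o(d),$$
where the last bound follows from (5). For $\mathcal S\subset\{1,\dots,n\}$, let $K_0$ keep the entries of $K$ in $\mathcal S^c\times\mathcal S$ and be zero elsewhere. Averaging over all $\mathcal S$ shows that we can choose one with $\|K_0\|_F^2\ge d/5$.

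Fix $s'\in(s,2)$, and let $u$ be the first column of $U$. Let $\mathbb Q$ be the law of
$$x=\xi+h,\qquad h=\sqrt{2s'L}\,u-\eta K_0\xi,\qquad \xi\sim N(0,I_n),$$
where $\eta=\epsilon_n\sqrt{L/d}$ and $\epsilon_n\to0$ will be chosen below. Since $K_0^2=0$, we have $\det(I-\eta K_0)=1$. The Kullback–Leibler divergence from $\mathbb P=N(0,I_n)$ is thus
$$\mathrm{KL}(\mathbb Q\|\mathbb P)=s'L+\eta^2\|K_0\|_F^2/2=(s'+o(1))L. \tag{8}$$
Under $\mathbb Q$, we have $u^\top x=\sqrt{2s'L}+O_p(1)$ and $\|h\|=O_p(\sqrt L)$. The squared row lengths of $K$ are $O((d+\ell)/n)$ by (5), so $\|h\|_\infty=O_p(\ell/\sqrt n)$.

Let $\bar\phi(y)=\mathbb E\phi(\xi_1+y)$. This function has bounded derivatives, and $\bar\phi(y)=\sqrt\omega\,ye_1+O(y^2)$. Write $\Phi=\bar\Phi+Z$, where $\bar\Phi$ has rows $\bar\phi(h_i)^\top$.

For $i\in\mathcal S$, $h_i$ is nonrandom, and for $i\notin\mathcal S$ it depends only on $\xi_{\mathcal S}$. Listing $\mathcal S$ first therefore makes the rows $Z_i$ bounded martingale differences, with conditional covariances $I+O(|h_i|)$. Let $Z_{\mathcal S}$ denote $Z$ with its other rows set to zero, and define $Z_{\mathcal S^c}$ likewise. We estimate the terms of $\Phi^\top K\Phi$ in turn.

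1. We have $\bar\Phi^\top K\bar\Phi=O_p(L)$.

2. After removing the conditional means of its diagonal terms, $Z^\top KZ$ is a martingale sum with variance $O(\|K\|_F^2)$. Since $\mathrm{tr}K=0$,
$$Z^\top KZ=O_p\Big\{\sqrt d+\Big(L\sum_iK_{ii}^2\Big)^{1/2}\Big\}.$$

3. Conditioning on $\xi_{\mathcal S}$ gives $\bar\Phi^\top KZ_{\mathcal S^c}=O_p(\sqrt L)$.

4. Since $\|KZ_{\mathcal S}\|=O_p(\sqrt d)$, replacing $\bar\Phi$ by $\sqrt\omega\,he_1^\top$ in $\bar\Phi^\top KZ_{\mathcal S}$ costs $O_p(\|h\|_\infty\sqrt{Ld})$.

5. We have $h^\top KZ_{\mathcal S}=O_p(\sqrt L)-\eta\,\xi^\top K_0^\top K_0Z_{\mathcal S}$. For $i\in\mathcal S$, the pairs $(\xi_i,Z_i)$ are independent and centered, with $\mathbb E\xi_iZ_i=\sqrt\omega e_1+o(1)$. Hence
$$\xi^\top K_0^\top K_0Z_{\mathcal S}=\|K_0\|_F^2\{\sqrt\omega e_1^\top+o(1)\}+O_p(\sqrt d).$$

The errors not multiplied by $\eta$ are $o_p(\sqrt{Ld})$, at a rate that does not depend on $\epsilon_n\le1$. Since $\eta d=\epsilon_n\sqrt{Ld}$, we can let $\epsilon_n\to0$ slowly enough that
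$$\Phi^\top K\Phi=-2\omega\eta\|K_0\|_F^2\{e_1e_1^\top+o_p(1)\}. \tag{9}$$

There are thus events $E_n$ with $\mathbb Q(E_n)\to1$ on which (9) holds with a nonrandom $o(1)$, and $u^\top x\ge(1-o(1))\sqrt{2s'L}$. The data processing inequality and (8) give
$$\log\mathbb P(E_n)\ge-\frac{\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2}{\mathbb Q(E_n)}=-(s'+o(1))L .$$
Removing the exceptional event of Step 1 does not affect this bound.

Relative to $\Phi^\top J\Phi$, the matrices $\Phi^\top K\Phi$ and $\Phi^\top P\Phi$ have the same eigenvectors in the same order. By (9), the last one is $e_1+o(1)$. Truncated SIR discards it, and $\mathcal V$ is orthogonal to it with respect to $\Phi^\top J\Phi=n\{I+o(1)\}$. So $\Pi e_1=o(1)$, and (7) gives $\|U^\top\tilde x\|^2\ge(2s'-o(1))L$. Let $s'\downarrow s$. ∎

**Proof of Theorem 4.3.** We use the projection $P$ defined in the proof of Lemma 4.1. It agrees with the actual one with probability tending to one.

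*Step 1: the second cutoff.* Condition on $Y$, the visible predictors and the selected inactive columns. The other inactive columns are then independent standard normal vectors, each conditioned to rank below the selected ones.

The excluded event has probability $\pi$. This is distributed as the $(d-|\mathcal A_1|)$th smallest of $p-|\mathcal A|$ independent uniform variables. So $\pi\le2d/p=2e^{-L}$ with probability tending to one.

By Lemma A4, the number of remaining inactive indices that are at least $2s\nu L$ is conditionally binomial, with success probability between
$$e^{-(s+o(1))L}-\pi\qquad\text{and}\qquad e^{-(s+o(1))L}/(1-\pi).$$
Divided by $d=pe^{-L}$, this number tends in probability to infinity for $s<1$, and to zero for $s>1$. There are only finitely many hidden predictors. The second cutoff is therefore
$$(2+o_p(1))\,\nu L . \tag{10}$$

*Step 2: the hidden index.* Write $x=x_h$ and $\rho=\rho_h$. Regressing $X_h$ on $(\mathbf X_{\mathcal A_1},\mathbf y)$ gives
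$$(J-P)x=f'+\sigma'(J-P)\zeta,\qquad f'=(J-P)Y\beta .$$
Here $\beta=\mathrm{cov}(\mathbf y\mid\mathbf X_{\mathcal A_1})^{-1}g_h=\{I+o(1)\}g_h$ and $\sigma'\to\sigma_h$. The vector $\zeta\sim N(0,I_n)$ is independent of $(Y,P)$. Lemma 4.1 gives
$$\|U^\top f'\|=(1+o_p(1))m\sqrt n\|g_h\|,\qquad \|f'\|^2=O_p(nm\rho^2),\qquad \|U^\top(J-P)\zeta\|=O_p(\sqrt{mq}).$$

For SIR, split $\mathbf X_{\mathcal A_1}$ as in the proof of Theorem 4.1, and include the selected inactive columns in $P_0$. Because $\mu_h=0$, the triple $(\xi,P_0,Y)$ is independent of $x$. Apply Lemma A3 with $q\le t=o(L)$ and $t\to\infty$. In (2), $\lambda_0=O_p(d/n)$, while $U^\top x$, $U^\top P_0\Psi a$ and $U^\top f$ are $O_p(\sqrt t)$.

We have $\nu=m$ for least squares and $\nu\ge1-\omega$ for SIR. So, under all three rules, $T=\|U^\top\tilde x\|^2/\sigma_h^2$ satisfies
$$\sqrt T=(1+o_p(1))\,m\sqrt n\,\rho+o_p(\sqrt{\nu L}). \tag{11}$$

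By (F1), (F2) and (2), $\tilde x$ is the sum of $\sigma_h\zeta$, a flat vector of length $o_p(\sqrt n)$, and a bounded multiple of $f'$. Condition (C3) gives $\ell\|f'\|^2=o_p(n)$. Hence Lemma A2 applies. Since $1/m\le C\ell$, it does so with
$$M=O_p\{\ell(1+m\sqrt n\rho)\}.$$

Now $nm^2\rho_*^2=2\nu L$. Suppose that $\limsup\rho/\rho_*<1$. By (11), $T\le(2-c)\nu L$ with probability tending to one, and $M^2T=O_p(\ell^4)=o_p(n)$. Lemma A2(a) places $l(\tilde x)$ below the cutoff (10).

Suppose instead that $\liminf\rho/\rho_*>1$. Then $T\ge\tau:=(2+c)\nu L$ with probability tending to one, and $m\sqrt n\rho=O_p(\sqrt T)$. Hence
$$M\tau/\sqrt{nT}=O_p(\ell^2/\sqrt n)=o_p(1).$$
Lemma A2(b) places $l(\tilde x)$ above the cutoff.

*Step 3: the oracle set.* For inactive columns chosen independently of the data, $\|\Gamma\Gamma^\top\|=O_p(d+q)+o_p(n)=o_p(n)$. Step 2 of the proof of Lemma 4.1 then applies with $P^\pm=P$, and gives (5) and $U^\top(I-P)U=I+o_p(1)$. The preceding argument holds with $m=\nu=1$ and $\pi=0$. ∎

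## References

Barut, E., Fan, J. and Verhasselt, A. (2016). Conditional sure independence screening. *J. Amer. Statist. Assoc.* 111, 1266–1277.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Cattaneo, M. D., Jansson, M. and Ma, X. (2019). Two-step estimation and inference with possibly many included covariates. *Rev. Econ. Stud.* 86, 1095–1122.

Chang, J., Tang, C. Y. and Wu, Y. (2013). Marginal empirical likelihood and sure independence feature screening. *Ann. Statist.* 41, 2123–2148.

Chen, C.-H. and Li, K.-C. (1998). Can SIR be as popular as multiple linear regression? *Statist. Sinica* 8, 289–316.

Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.

Fan, J., Guo, S. and Hao, N. (2012). Variance estimation using refitted cross-validation in ultrahigh dimensional regression. *J. R. Stat. Soc. B* 74, 37–65.

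Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. R. Stat. Soc. B* 70, 849–911.

Fan, J., Shao, Q.-M. and Zhou, W.-X. (2018). Are discoveries spurious? Distributions of maximum spurious correlations and their applications. *Ann. Statist.* 46, 989–1017.

Hu, Q. and Lin, L. (2017). Conditional sure independence screening by conditional marginal empirical likelihood. *Ann. Inst. Statist. Math.* 69, 63–96.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* 86, 316–327.

Lin, Q., Zhao, Z. and Liu, J. S. (2018). On consistency and sparsity for sliced inverse regression in high dimensions. *Ann. Statist.* 46, 580–610.

Lu, J., Hu, Q. and Lin, L. (2022). Feature screening for multi-response linear models by empirical likelihood. arXiv preprint.

Owen, A. B. (2001). *Empirical Likelihood*. Chapman and Hall/CRC.

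Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zhang, N., Jiang, W. and Lan, Y. (2018). On the sure screening properties of iteratively sure independence screening algorithms. arXiv:1812.01367.
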